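\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\E}{\mathcal E}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Partial Collapse in Entropic Coverage Control:\\
Sharp Scaling Laws for a Uniform Target on a Segment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entropic regularization makes transport-based coverage control smooth, but it can also make agents coincide. We determine the extent of this partial collapse for a uniform target on the unit segment. For every number $N$ of agents and every regularization $\varepsilon\le1$, every local minimizer of the entropic cost occupies a number of distinct positions of order $\min\{N,\varepsilon^{-2/3}\}$. Its squared Wasserstein error is of order $N^{-2}+\varepsilon^{4/3}$. There are two thresholds. Agents first coincide when $\varepsilon$ is of order $N^{-2}$. Once $N^2\varepsilon$ is large, the collapse occupies two boundary layers of width of order $N^3\varepsilon^2$, which fill the segment when $\varepsilon$ is of order $N^{-3/2}$. The exponent $2/3$ agrees with the four-thirds law recently proved for a convex problem with free weights. Our problem is nonconvex and its masses are indivisible, so no global optimality inequality is available. We replace that inequality by a repulsion identity in which isolated agents cancel exactly.
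\end{abstract}

\begin{IEEEkeywords}
Coverage control, Entropic regularization, Local minima, Optimal transport, Quantization, Swarm robotics
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{C}{overage} control places a team of mobile agents so that they represent a target distribution~\cite{cortes}. When all agents must carry the same load, the natural cost is a semi-discrete Wasserstein distance~\cite{inoue}. Napolitano and di Bernardo~\cite{source} added an entropic term of weight $\varepsilon$ to this cost and obtained a smooth law that tracks its stationary points. They also showed that placing all agents at the barycenter is locally optimal once $\varepsilon$ exceeds the largest variance of the target. In their simulations, subgroups of agents already merge well below this value, and they left the description of such partial collapse open. The answer decides how $\varepsilon$ may be chosen for a team of given size.

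Related questions have been studied in several fields. Without regularization, global minimizers are collision-free~\cite{gu}, while stationary points can be poor~\cite{merigot}. With regularization, the criterion for a cluster to split is known from deterministic annealing~\cite{rose98}, and local minima have been analyzed for mixture models~\cite{mena}. If the weights of the atoms are free, the problem becomes the convex rate--distortion problem~\cite{yang}. On a segment its solution is discrete~\cite{rose94}, and zero counting as in~\cite{dytso,pw} bounds the number of atoms by $O(1/\varepsilon)$. For the capacity of a Gaussian channel with amplitude constraint $L$, a closely related convex problem, Abbott and Machta~\cite{abbott} predicted order $L^{4/3}$ atoms. The lower bound was recently proved in~\cite{firdaus}, and the asymptotic count in~\cite{fan,heat}. The correspondence $L=\varepsilon^{-1/2}$ suggests $\varepsilon^{-2/3}$ atoms in our setting.

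Those counting results concern a unique optimizer, all of whose atoms lie at global minima of a potential. A finite team has no such property. Its masses are multiples of $1/N$, its cost is nonconvex, and a feedback law can only be expected to find a local minimum. Moreover, the splitting criterion says nothing about an agent that is alone at its position.

We solve the finite problem for a uniform target on a segment, up to absolute constants. We determine (i) the number of distinct positions and the coverage error of every stable equilibrium, for all $N$ and all $\varepsilon\le1$; (ii) the regularization at which agents first coincide; and (iii) where they coincide, when $N^2\varepsilon$ is large. As in~\cite{abbott,firdaus,fan}, we relate the spacing of the atoms to the size of an exponentially small ripple. The main new tools are a repulsion identity (Lemma~\ref{lem:rep}) and a sampling inequality (Lemma~\ref{lem:samp}). Together they control this ripple from both sides using only local stability.

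\section{Mathematical Preliminaries}
The letters $C,c,\delta$ denote positive absolute constants that may change from line to line, while numbered constants are fixed. We write $A\asymp B$ if $cB\le A\le CB$. The norm of $L^2(\R)$ is $\|\cdot\|$. As in~\cite{source}, $\mathcal W_2^2$ is the optimal transport cost for one half of the squared distance.

\subsection{Entropic Semi-Discrete Transport}
Let $\bar\rho$ be a probability density on a compact subset of $\R^d$, and let $\mathbf p=(p_1,\dots,p_N)$. The entropic cost is
\[
\mathcal W_{2,\varepsilon}^2(\mathbf p)=\min_{\Pi}\sum_{i=1}^N\int\Big(\tfrac12|x-p_i|^2+\varepsilon\log(N\Pi_i)\Big)\Pi_i\,\bar\rho\dd x ,
\]
where $\Pi_i\ge0$, $\sum_i\Pi_i=1$ and $\int\Pi_i\bar\rho=1/N$. The minimizer has the form $\Pi_i(x)\propto\exp\big((\phi_i-|x-p_i|^2/2)/\varepsilon\big)$, with dual variables $\phi_i$ that are unique up to a common constant~\cite{peyre}. Let $b_i$ and $\Sigma_i$ be the mean and covariance of the density $N\Pi_i\bar\rho$. The cost is smooth in $\mathbf p$, and its gradient in $p_i$ is $(p_i-b_i)/N$~\cite{source}.

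\subsection{Gaussian Convolutions and Analytic Functions}
Let $g_t$ be the centered Gaussian density of variance $t$, and $g=g_1$. If $\theta$ is a signed measure of at most exponential growth, then $\theta*g_t$ is entire and, for $0<\beta<t$,
\begin{align}
|\theta*g_t(x+iy)|&\le e^{y^2/(2t)}\,(|\theta|*g_t)(x),\label{eq:growth}\\
\theta*g_{t-\beta}(z)&=\int\theta*g_t(z+iy)\,g_\beta(y)\dd y.\label{eq:back}
\end{align}
A \emph{weight of curvature} $\beta\in[0,1)$ is a function $\chi>0$ with $(\log\chi)''\equiv-\beta$. We associate with it the shift $s=\chi'/\chi$ and the positive Gaussian or exponential $\zeta$ such that $\zeta*g=\chi$. Completing the square gives
\begin{equation}\label{eq:square}
\zeta(x)\,g(x-y)=\chi(y)\,g_{1-\beta}\big(x-y-s(y)\big).
\end{equation}

Suppose that $h$ is analytic in $|z-x|<R$, that $|h|\le e^B$ there with $B\ge1$, and that $|h|\le1$ on the real diameter. The two-constants theorem~\cite{ransford} gives
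\begin{equation}\label{eq:two}
|h(z)|\le e^{CB|\im z|/R}\qquad\text{for }|z-x|\le R/2.
\end{equation}
If $h$ is analytic and bounded by $\Lambda$ in $|z-x|<1$, then for every integer $j\ge1$
\begin{equation}\label{eq:nik}
|h(x)|\le Cj\,\|h\|_{L^2(x,x+1/2)}+Cj2^{-j}\Lambda .
\end{equation}
This is Nikolskii's inequality applied to the Taylor polynomial of degree $j$.

\section{Modeling and Problem Statement}
The agents are single integrators. As long as it is well defined, the controller of~\cite{source} drives them to the conditions $p_i=b_i$. We call a solution of these conditions an \emph{equilibrium}. It is \emph{stable} if the Hessian of $\mathcal W_{2,\varepsilon}^2$ is positive semidefinite there. Every local minimizer is a stable equilibrium.

A \emph{site} is a point occupied by at least one agent, and a \emph{cluster} is a site occupied by at least two. Let $K$ be the number of sites, and let $\mathcal W_2^2(\mathbf p)$ be the unregularized cost between the empirical measure and the target. We seek $K$, $\mathcal W_2^2(\mathbf p)$ and the location of the clusters in the following case.

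\begin{assumption}\label{ass}
The target is uniform on $[0,1]$, and $0<\varepsilon\le1$.
\end{assumption}
A moving segment reduces to this case at each instant, after dividing $\varepsilon$ by its squared length.

\section{Partial Collapse}
\begin{theorem}[Scaling laws]\label{thm}
There is an absolute constant $C_*$ such that, under Assumption~\ref{ass}, the following holds for every $N\ge1$ and every stable equilibrium.
\begin{enumerate}
\item[(i)] $K\asymp\min\{N,\varepsilon^{-2/3}\}$ and $\mathcal W_2^2(\mathbf p)\asymp N^{-2}+\varepsilon^{4/3}$.
\item[(ii)] There is no cluster if $N^2\varepsilon<1/3$, and there is a cluster if $N^2\varepsilon\ge C_*$.
\item[(iii)] Let $N^2\varepsilon\ge C_*$. Then every cluster lies within $C_*N^3\varepsilon^2$ of an endpoint. Moreover, for $C_*\sqrt\varepsilon\le h\le1/2$, each of $[0,h]$ and $[1-h,1]$ contains $\asymp Nh$ agents, which occupy $\asymp\min\{Nh,\,h^{4/3}\varepsilon^{-2/3}\}$ sites.
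\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:struct} and~\ref{sec:layer}. The width in (iii) is sharp. Indeed, for $h\le cN^3\varepsilon^2$ the count shows that most agents in $[0,h]$ belong to clusters. The first half of (ii) is elementary and holds much more generally. It follows from the splitting criterion of~\cite{rose98}, which we rederive for fixed masses.

\begin{proposition}[Size of a cluster]\label{prop:cluster}
Let $d\ge1$ and $\bar\rho\le\rho_{\max}$. If agent $i$ belongs to a cluster of $m$ agents in a stable equilibrium, then $\Sigma_i\preceq\varepsilon\mathbf I_d$ and
$m\le N\rho_{\max}\,\omega_d\,((d+2)\varepsilon)^{d/2}$, where $\omega_d$ is the volume of the unit ball.
\end{proposition}
\begin{proof}
Let $p_j=p_i$ with $j\ne i$, so that $\Pi_j=\Pi_i$. Move the two agents with velocities $\pm u$, keeping the dual variables fixed. Then $\dot\Pi_i=-\dot\Pi_j=\Pi_i\,u^\top(x-p_i)/\varepsilon$, and the other assignments do not change. Since $b_i=p_i$, no mass changes to first order, so neither do the optimal dual variables. The second derivative of the cost is therefore $\frac2N(|u|^2-u^\top\Sigma_iu/\varepsilon)$, which proves the first claim.

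The density $N\Pi_i\bar\rho$ is at most $N\rho_{\max}/m$. Hence $\operatorname{tr}\Sigma_i$ is at least the second moment $dR^2/(d+2)$ of the uniform law on a ball of volume $\omega_dR^d=m/(N\rho_{\max})$. This proves the second claim.
\end{proof}

\begin{remark}
By (i), coverage is optimal in order exactly when $\varepsilon=O(N^{-3/2})$. The bound $\varepsilon\log N$ of~\cite[Prop.~1]{source} certifies this only for global minimizers and only when $\varepsilon\log N=O(N^{-2})$. Theorem~\ref{thm} concerns equilibria and says nothing about transients. Its constants come partly from compactness and are not explicit.
\end{remark}

\section{Structure of Stable Equilibria}\label{sec:struct}
From now on Assumption~\ref{ass} holds, $\mathbf p$ is a stable equilibrium, and lengths are measured in units of $\sqrt\varepsilon$. The segment becomes $I=[0,L]$ with $L=\varepsilon^{-1/2}$, and $n=N/L$ is the number of agents per unit length. Put
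\[
D(x)=\min\{x,L-x\},\qquad \mu=\frac1n\sum_i\delta_{p_i}=\sum_{\text{sites }p}w_p\delta_p,\qquad \Delta(x)=\mu([0,x])-x,
\]
and
\[
\tilde\mu=\frac1n\sum_ie^{\phi_i/\varepsilon}\delta_{p_i},\quad f=\tilde\mu*g,\quad v=\frac{f'}f,\quad U=\frac{1_I}f*g,\quad \gamma=-\Big(\frac{1_I}f\Big)',\quad G=-U'=\gamma*g .
\]
The measure $\gamma$ has density $f'/f^2$ on $I$ and an atom at each endpoint. We may multiply $f$ by any positive constant, and this does not change $v$. The mass constraints read $\tilde\mu=\mu/U$. The density $n\Pi_i$ has mean $p_i+(\log U)'(p_i)$ and variance $1+(\log U)''(p_i)$. By Proposition~\ref{prop:cluster},
\begin{equation}\label{eq:stab}
G=0\ \text{ at every site},\qquad G'\ge0\ \text{ at every cluster}.
\end{equation}
No other consequence of stability will be used.

The following picture guides the proof. Sites of spacing $2\pi/\kappa$ produce a ripple with $v^2\approx e^{-\kappa^2}$. If $v^2$ decays at spatial rate $\alpha$, then \eqref{eq:stab} forces $\cos(\alpha\kappa)\le0$. So $\alpha\kappa$ can neither approach $0$ nor increase through a multiple of $2\pi$. Since $\alpha=(\kappa^2)'$, this gives $\kappa^3\asymp D$, until $\kappa$ reaches order $n$.

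\subsection{A Priori Bounds and Limit States}
\begin{lemma}[A priori bounds]\label{lem:apriori}
Each density $n\Pi_i$ has variance at most $C(1+1/n)^2$. If $n\ge1$, then $|v|\le C$ and $|\Delta|\le C$ on $I$, and $\mu$ has mass at most $C$ on unit intervals.
\end{lemma}
\begin{proof}
Let $\psi=\log f+x^2/2$. Then $\psi'(x)$ and $\psi''(x)$ are the mean and variance of the positions $p_j$ under the weights $\Pi_j(x)$. For $y\in\R$, the density on $I$ proportional to $e^{xy-\psi(x)}$ is log-concave and has variance $\sigma(y)^2=1+(\log U)''(y)$. For $y=p_i$ it equals $n\Pi_i$. We use two standard facts on log-concave densities~\cite{lv}. They have exponential tails at scale $\sigma$, and they are comparable to $1/\sigma$ on an interval of length $c\sigma$.

Since $(\sigma^2)'$ is the third central moment, $1/\sigma$ is $C$-Lipschitz. Suppose that $\sigma=\sigma(p_i)\ge2$. Then $(\log U)''>0$ on $[p_i-c,p_i+c]$, so by \eqref{eq:stab} agent $i$ is alone in this interval. Chebyshev's inequality gives $1-\Pi_i\le C(\psi''+(\psi'-p_i)^2)$. The convex function $\psi-xp_i$ oscillates by at most $C$ on an interval of length $c\sigma$. On its middle half $J$ we thus have $|\psi'-p_i|\le C/\sigma$ and $\int_J\psi''\le C/\sigma$. Hence $1/n\ge\int_J\Pi_i\ge c\sigma-C/\sigma$, which is the first claim.

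For $n\ge1$ it follows that $n\int_{|x-p_i|>t}\Pi_i\le Ce^{-ct}$. The agents in a unit interval draw half of their mass from within distance $C$, so this mass is at most $C$. Summing the tails shows that the net mass $|\Delta(x)|$ carried across $x$ is at most $C$. It also shows that $\int_J|v|\le\sum_i\int_J|x-p_i|\Pi_i\le C$ for unit intervals $J\subset I$. Since $x+v=\psi'$ is nondecreasing with values in $I$, we get $|v|\le C$.
\end{proof}

We assume $n\ge1$ until Section~\ref{sec:end}. Lemma~\ref{lem:apriori} gives $Uf\asymp1$ on $I$. If $x_0\in I$ and $f(x_0)\asymp1$, then
\begin{equation}\label{eq:exp}
(\tilde\mu+|\gamma|)([x,x+1])\le Ce^{C|x-x_0|},\qquad |U(x+iy)|+|G(x+iy)|\le Ce^{C|x-x_0|+y^2/2}.
\end{equation}
We use these bounds without comment to discard Gaussian tails.

Given a sequence of stable equilibria with base points $x_0$, translate $x_0$ to $0$ and normalize $f(0)=1$. Along a subsequence, the intervals converge, $\tilde\mu$ converges vaguely, and $f,U,G$ converge locally uniformly in $\mathbb C$. We call the result a \emph{limit state}. If the limit interval has an endpoint, then $U$ tends to $0$ far beyond it, so $G\not\equiv0$. Hurwitz's theorem then shows that
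\begin{equation}\label{eq:edge}
\text{the number of sites with }D(p)\le R\text{ is bounded in terms of }R\text{ only.}
\end{equation}
If $n\to\infty$, the limit state satisfies
\begin{equation}\label{eq:limit}
G=0\ \text{ and }\ G'\ge0\quad\text{on }\operatorname{supp}\tilde\mu .
\end{equation}
This is trivial if $G\equiv0$. Otherwise each support point is an atom whose mass comes from boundedly many sites. One of these sites is eventually a cluster, so \eqref{eq:stab} passes to the limit.

\begin{lemma}[Flatness]\label{lem:flat}
For each $\eta>0$ there is $R$ such that $|v(x)|\le\eta$ whenever $n\ge R$ and $D(x)\ge R$.
\end{lemma}
\begin{proof}
It suffices to show that $v\equiv0$ in a limit state on $\R$ satisfying \eqref{eq:limit}. Let $\psi$ equal $1$ on $[-R,R]$, vanish outside $[-R-1,R+1]$, and be linear in between. Since $f''/f=v'+v^2$,
\[
0\ge\int\psi U''\dd\tilde\mu=\int\psi v^2-\int\psi'v+\iint\big(\psi(p)-\psi(x)\big)\frac{g''(x-p)}{f(x)}\dd x\dd\tilde\mu(p).
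\]
The last two terms are bounded uniformly in $R$, so $v\in L^2$. As $f''/f$ is bounded, $v$ is Lipschitz and tends to $0$ at infinity. Near $\pm R$, therefore, $f/f(\pm R)\to1$ and $\tilde\mu/f(\pm R)$ tends to Lebesgue measure. The double integral then tends to $0$ by antisymmetry in $(x,p)$. Letting $R\to\infty$ gives $v\equiv0$.
\end{proof}

\subsection{The Repulsion Identity}
Let $\nu=\mu-\mathrm dx$ on $\R$, $r_t=\nu*g_t$ and $r=r_1$. In what follows, $\kappa$ always exceeds a sufficiently large absolute constant $\kappa_0$, the symbol $o(1)$ refers to $\kappa\to\infty$, and
\[
\eta=e^{-\kappa^2/2},\qquad W=\kappa^{1.92}.
\]

\begin{lemma}[Flat windows]\label{lem:local}
Suppose that $|v|\le\eta$ on $[x_0-4W,x_0+4W]\subset I$, and normalize $U(x_0)=1$. Then the following holds within distance $2W$ of $x_0$.
\begin{enumerate}
\item[(a)] Every site has mass at most $7/\kappa$. Every interval of length $1/\kappa$ has mass at most $C/\kappa$, and every interval of length $C/\kappa$ contains a site. Also $|\Delta(x_0)|\le C/\kappa$.
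\item[(b)] $f-1$ and $r$ are $O(W\eta)$, while $G$, $U-1$, $r_2$ and $r_2'$ are $O(\eta^{1+\delta})$. Moreover $\tilde\mu=(1+O(\eta^{1+\delta}))\mu$, and each of $v,f',\gamma$ equals $r'+O(\eta^{1+\delta})$.
\end{enumerate}
\end{lemma}
\begin{proof}
We shrink the window slightly at each convolution. Integrating $v$ shows that $f$, and then $U$, equal $1+O(W\eta)$. Since $\tilde\mu=\mu/U$, we get $r=O(W\eta)$. For fixed $T>1$, \eqref{eq:growth} gives
\begin{equation}\label{eq:gap}
\Big|\int e^{i\xi y}g_T(x-y)\dd\nu(y)\Big|=e^{-T\xi^2/2}|r_T(x+iT\xi)|\le C_TW\eta\,\exp\frac{T\xi^2}{2(T-1)} .
\end{equation}
Let $\psi$ be integrable with spectrum in $[-0.9,0.9]$. Taking $T=10$, we obtain
\[
\kappa\int\psi(\kappa(y-x))\,e^{-(y-x)^2/20}\dd\mu(y)=\int\psi+o(1).
\]
The choice $\psi(y)=(\sin(0.45y)/(0.45y))^2$, whose integral is less than $7$, gives both mass bounds. For the existence of sites take $\psi=(C^2-y^2)\psi_0^2$. Here $\psi_0\neq0$ is a real Schwartz function with spectrum in $[-1/4,1/4]$, and $C$ is so large that $\int\psi>0$.

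The net mass carried across $x_0$ is
\[
\Delta(x_0)=\iint(1_{p\le x_0}-1_{y\le x_0})\frac{1_I(y)g(y-p)}{f(y)}\dd y\dd\tilde\mu(p)=\int(hg_2)(x_0-p)\dd\nu(p)+O(W\eta),
\]
where $(hg_2)(t)=1_{t\ge0}-\int_{-\infty}^tg$ has integral zero. The function $h$ is integrable and of bounded variation. Mollify it at scale $1/\kappa$ by a Schwartz kernel with spectrum in $[-\kappa/2,\kappa/2]$. By the mass bound, this changes the integral by $O(1/\kappa)$. The mollified integral is $O(\eta^{1/3})$ by \eqref{eq:gap} with $T=2$. This proves (a).

By \eqref{eq:growth}, $|G(x+iy)|\le C\eta e^{y^2/2}$. By (a), $G$ has at least $c\kappa$ zeros per unit length. Jensen's formula on a disc of radius $R=\sigma\kappa$ gives $|G(x)|\le C\eta e^{R^2/2}2^{-c\kappa R}$, which is at most $\eta^{1+\delta}$ for a small constant $\sigma$. Integrating gives the claims on $U$ and $\tilde\mu$, and hence those on $v,f',\gamma$. Finally $r_2=1-U+O(\eta^{1+\delta})$ and $r_2'=G+O(\eta^{1+\delta})$.
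\end{proof}

We also need to vary $t$ near $1$. Let $\Lambda\ge e^{-\kappa^2}$ and $|A|\le\kappa^{0.1}$. Then
\begin{equation}\label{eq:time}
|r(x+h)|\le\Lambda e^{Ah}\ \text{ for }|h|\le10\kappa\quad\Longrightarrow\quad|r_t(x)|\le\Lambda e^{C\kappa^{0.2}}\ \text{ for }1-3\kappa^{-1.8}\le t\le3,
\end{equation}
and likewise for $r'$. For $t\ge1$ this is immediate. For $t<1$, apply \eqref{eq:two} to $e^{-Ah}r(x+h)/\Lambda$ with $R=\kappa$. This gives $|r(x+iy)|\le\Lambda e^{C\kappa|y|}$ for $|y|\le\kappa/2$. Now use \eqref{eq:back}, with \eqref{eq:growth} for larger $|y|$.

Let $H$ be the Hilbert transform, with kernel $1/(\pi x)$, and let $H_\tau$ have kernel $e^{-x^2/(2\tau)}/(\pi x)$. The symbol of $H_2$ is $-i\operatorname{erf}\xi$. Hence
\begin{equation}\label{eq:m}
H_2+\frac1{2\pi n}\partial=-\mathsf m\,\partial,\qquad\text{where $\mathsf m$ has symbol }\ m(\xi)=\frac{\operatorname{erf}\xi}{\xi}-\frac1{2\pi n}.
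\end{equation}
Thus $\mathsf m$ is convolution with $\frac2{\sqrt\pi}\int_0^1g_{2t^2}\dd t-\frac1{2\pi n}\delta_0$. For a weight $\chi$ of curvature $\beta\le1/2$, define
\[
q_\chi(y)=r'(y)\,\big[(\zeta\,\mathsf m\nu')*g\big](y)=\chi(y)\,r'(y)\,(\mathsf m\,r'_{1-\beta})\big(y+s(y)\big).
\]
The two expressions agree by \eqref{eq:square}. The first shows that $q_\chi$ is linear in $\chi$, and the second shows that $|q_\chi|\le C\chi$.

\begin{lemma}[Repulsion identity]\label{lem:rep}
In the setting of Lemma~\ref{lem:local}, let $\chi(y)=e^{-\beta(y-a)^2/2}$ with $|a-x_0|\le W$ and $\kappa^{-1.8}\le\beta\le3\kappa^{-1.8}$. Then
\[
0\le\sum_pw_p\Big(w_p-\frac1n\Big)\zeta(p)G'(p)=-2\pi\int q_\chi+O(\eta^{2+\delta}).
\]
\end{lemma}
\begin{proof}
A site with a single agent has $w_p=1/n$, so the inequality follows from \eqref{eq:stab}. Put $F=\zeta G$. Since $F$ vanishes at the sites, the sum equals
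\begin{equation}\label{eq:dyson}
\iint\frac{F(x)-F(y)}{x-y}\,e^{-(x-y)^2/4}\dd\mu(x)\dd\mu(y)-\frac1n\int F'\dd\mu .
\end{equation}
Without the Gaussian factor, this is the functional generated by Dyson's repulsion of eigenvalues~\cite{dyson,johansson}.

Substitute $\mu=\mathrm dx+\nu$. The terms without $\nu$ vanish. By \eqref{eq:m}, the terms linear in $\nu$ add up to
\[
-2\pi\int F\,\mathsf m\nu'=-2\pi\int\big[(\zeta\,\mathsf m\nu')*g\big]\dd\gamma .
\]
At distance $W/2$ from $a$ the weight is already below $e^{-c\kappa^{2.04}}$, so only the window matters. By Lemma~\ref{lem:local}(b) and \eqref{eq:time}, replacing $\gamma$ by $r'$ costs $O(\eta^{2+\delta})$.

By the residue theorem, the quadratic term of \eqref{eq:dyson} is $\frac1{2\pi i}\oint FZ^2\dd z$, taken along the boundary of $|\im z|\le\kappa/2$, where
\[
Z(z)=\int\frac{e^{-(z-x)^2/4}}{z-x}\dd\nu(x).
\]
For $\im z>0$ we have $Z(z)=-i\sqrt{4\pi}\int_0^\infty r_2(z-2i\xi)e^{-\xi^2}\dd\xi$. In the window, \eqref{eq:growth} gives $|r_2(x-it)|\le CW\min\{\eta e^{t^2/2},e^{t^2/4}\}$. For $t\ge-\kappa/2$,
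\[
\min\{(t^2-\kappa^2)/2,\ t^2/4\}-(t+\kappa/2)^2/4\le-3\kappa^2/8,
\]
because the left side is convex up to $t=\sqrt2\kappa$, satisfies the bound at both ends of that range, and decreases linearly afterwards. So $|Z|\le\kappa^C\eta^{3/4}$ on the upper line, and by conjugation on the lower line. Also $|F|\le\eta^{3/4-o(1)}$ there. The quadratic term is therefore $O(\eta^{9/4-o(1)})$.
\end{proof}

\subsection{A Sampling Inequality}
Lemma~\ref{lem:rep} bounds $G'$ at the clusters. The next lemma recovers a function from its slopes at the sites.

\begin{lemma}[Sampling]\label{lem:samp}
Let $J$ be an interval or a half-line. Let $\mu_0=\sum w_p\delta_p$ be a positive measure on a discrete subset of $J$, with $|\mu_0(J')-|J'||\le C_0$ for all bounded intervals $J'\subset J$. Let $\tau\in[1/2,1]$, and let $\theta$ be a real measure with all exponential moments such that $F=\theta*g_\tau$ vanishes at the atoms. Suppose that $|\mu_0*g_\tau-1|\le\bar r$ on $\R$, where $\log\bar r$ is $A$-Lipschitz and $A\ge1$. Then
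\[
\|F\|^2\le C\sum_pw_p^3F'(p)^2+C\|\omega F\|^2+CA^4e^{A^2}\Big(\int\bar r\dd|\theta|\Big)^2 .
\]
The function $\omega$ does not depend on $F$ and has $L^2$ norm at most $C$ on unit intervals. It is arbitrarily small at points far from $\partial J$ around which $\mu_0$ is vaguely close to Lebesgue measure. Here all constants depend only on $C_0$.
\end{lemma}
\begin{proof}
A direct computation gives
\[
\frac{g_\tau(x-y)-g_\tau(z-y)e^{-(x-z)^2/(2\tau)}}{x-z}=\frac1\tau\int_z^y\frac{g_\tau(z-y)}{g_\tau(z-t)}\,g_\tau(x-t)\dd t .
\]
Integrate against $\theta$ in $y$ and against $\mu_0-\mathrm dx$ in $x$. With $\tilde F=HF$, we obtain
\begin{equation}\label{eq:stein}
F\,H_\tau\mu_0+\tilde F=Y,\qquad Y(z)=\frac1{\pi\tau}\int\!\!\int_z^y\frac{g_\tau(z-y)}{g_\tau(z-t)}\,(\mu_0*g_\tau-1)(t)\dd t\dd\theta(y).
\end{equation}
With $u=|y-t|\le|y-z|$, the integrand is at most $\bar r(y)e^{Au-u|y-z|/2}\le\bar r(y)e^{A^2/2}$. Use the first bound if $|y-z|\ge4A$ and the second otherwise. This gives
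\[
|Y(z)|\le CA^2e^{A^2/2}\int\frac{\bar r(y)\dd|\theta|(y)}{1+|y-z|},
\]
so $\int Y^2(\mathrm dx+\mathrm d\mu_0)$ is bounded by the last term in the statement. At an atom, \eqref{eq:stein} reads $\tilde F(p)=Y(p)-w_pF'(p)/\pi$.

Multiply \eqref{eq:stein} by $\tilde F$ and integrate, to get $\|F\|^2=\int Y\tilde F+\int H_\tau(F\tilde F)\dd\mu_0$. Put $E=H-H_\tau$ and $\omega=E(\mu_0-1_J)-H_\tau1_J$. Cotlar's identity $2H(F\tilde F)=\tilde F^2-F^2$~\cite{grafakos} turns this into
\[
\|F\|^2=\int Y\tilde F+\frac12\int\tilde F^2\dd\mu_0+\frac12\int_J(F^2-\tilde F^2)+\int\omega F\tilde F .
\]
The third term is at most $\|F\|^2/2$, and the inequality follows by Cauchy--Schwarz.

The kernel of $E$ is smooth and its derivative is $O(1/(1+x^2))$. Integrating by parts against the bounded primitive of $\mu_0-1_J$ gives the stated properties for the first term of $\omega$. The second term has logarithmic singularities at $\partial J$ and Gaussian decay away from it.
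\end{proof}

\section{The Boundary Layer}\label{sec:layer}
\subsection{The Ripple Decays}
\begin{proposition}[Upper bound]\label{prop:decay}
There are $C_1,n_1$ such that $|v(x)|\le e^{-\kappa^2/2}$ whenever $n\ge n_1$, $\kappa_0\le\kappa\le4n$ and $D(x)\ge C_1\kappa^3$.
\end{proposition}
\begin{proof}
Let $R=12\kappa^3/\sigma$, with a small constant $\sigma$ chosen below. We show that if $\kappa\le4n$ and $|v|\le\eta$ on $[x_0-2R,x_0+2R]\subset I$, then $|v(x_0)|\le\eta^{1+\delta}$. Starting from Lemma~\ref{lem:flat}, we can then iterate with $\kappa_{j+1}^2=(1+\delta)\kappa_j^2$. The distances lost form a geometric series, so this proves the proposition.

Take $x_0=0$ and $\chi=e^{-\beta y^2/2}$ with $\beta=\sigma/(R\kappa)$. Then $|s|\le\sigma/\kappa$ on $[-R,R]$, and $\chi\le\eta^3$ outside $[-R/2,R/2]$. Decompose
\begin{equation}\label{eq:super}
\chi=\int\chi_a\dd a,\qquad\chi_a=\chi\,g_T(\cdot-a),\qquad T=\kappa^{1.8}/2 .
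\end{equation}
For $|a|\le R$ apply Lemma~\ref{lem:rep} at the center of $\chi_a$, and otherwise use $|q_{\chi_a}|\le C\chi_a$. This gives
\begin{equation}\label{eq:neg}
\int q_\chi\le\eta^{2+\delta}.
\end{equation}

Next we restrict the frequencies. Let $0\le\Psi\le1$ be smooth and even, supported in $\delta_1\le|\xi|\le1.2$ and equal to $1$ on $2\delta_1\le|\xi|\le1.1$. Let $\mathsf B$ be the multiplier with the entire symbol $\Psi(\cdot/\kappa)*g_{1/100}$. For $t\in\{1-\beta,1\}$, split $(1-\mathsf B)r_t'$ into its low and high frequency parts. Shift the Fourier integrals of the corresponding kernels to $\im\xi=\pm1$. The low part is then $r_2'$ convolved with a kernel bounded by $Ce^{C\delta_1^2\kappa^2-|x|}$. The high part is $\nu$ convolved with a kernel bounded by $Ce^{-0.55\kappa^2-|x|}$. By Lemma~\ref{lem:local}(b), we can fix $\delta_1$ so that $r_t'=\mathsf Br_t'+O(\eta^{1+\delta})$ for $|x|\le3R/2$. Hence, for $|y|\le R$,
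\[
\kappa\,q_\chi(y)=\chi(y)\,r'(y)\,(k_y*r')(y)+O(\eta^{2+\delta}),\qquad \hat k_y(\xi)=\kappa\,m(\xi)\,\mathsf B(\xi)\,e^{\beta\xi^2/2+is(y)\xi}.
\]

Let $\hat k=\kappa m\mathsf B$. The same contour shift and two integrations by parts give
\[
|k(x)|+\sigma^{-1}|k_y(x)-k(x)|\le C\kappa(1+\kappa|x|)^{-2}e^{-|x|}.
\]
Put $Y=\chi^{1/2}r'1_{[-R,R]}$. Since $\log\chi$ is $(\sigma/\kappa)$-Lipschitz on $[-R,R]$, Young's inequality yields
\[
\kappa\int q_\chi\ge\langle Y,k*Y\rangle-C\sigma\|Y\|^2-\eta^{2+\delta},\qquad \langle Y,\mathsf BY\rangle\ge(1-o(1))\|Y\|^2-\eta^{2+\delta}.
\]
For $\delta_1\kappa/2\le|\xi|\le1.3\kappa$ we have $\kappa m(\xi)\ge1/1.3-2/\pi-o(1)>0.1$, because $\kappa\le4n$. Thus $\hat k\ge0.1\,\mathsf B-o(1)$ everywhere. For small $\sigma$, \eqref{eq:neg} now gives $\|Y\|^2\le\eta^{2+\delta}$. By \eqref{eq:nik} and Lemma~\ref{lem:local}(b), $|v(0)|\le\eta^{1+\delta}$.
\end{proof}

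\subsection{Forbidden Rates of Decay}
The next result is an estimate of Carleman type. It says that $v^2$ cannot concentrate after multiplication by a weight whose rate $\alpha$ satisfies $\alpha\kappa\in2\pi\mathbb Z$.

\begin{proposition}[No concentration]\label{prop:carl}
There is $\delta_2>0$ with the following property. Let $\kappa_0\le\kappa\le\delta_2n$, $\alpha\kappa\in2\pi\mathbb Z$, $|\alpha|\le\kappa^{0.01}$ and $\kappa\le\ell\le\kappa^{1.01}$. Place the origin at a point such that $I_0=[-\kappa^{1.93},\kappa^{1.93}]\subset I$, and put
\[
P(x)=\kappa^2+\alpha x-\frac{\alpha^2x^2}{4\kappa^2},\qquad\chi(x)=e^{P(x)-x^2/\ell^2}.
\]
If $v^2e^P\le\exp(\kappa^{0.2}+x^2\kappa^{-2.03})$ on $I_0$, then
\[
\int_{I_0}\chi v^2\le\frac{3\kappa^2}{\ell^4}\int_{I_0}x^2\chi v^2+e^{-\kappa^{0.2}}.
\]
\end{proposition}
\begin{proof}
On $I_0$ we have $|v|\le\eta^{1-o(1)}$. So Lemmas~\ref{lem:local} and~\ref{lem:rep} apply at the origin with $(1-o(1))\kappa$ in place of $\kappa$, which only affects $\delta$. Put
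\[
\E(x)=\exp\big(-P(x)/2+x^2\kappa^{-2.03}\big),\qquad X=\kappa^{1.15},\qquad B=\kappa^{0.32},
\]
and write $Y\lesssim Z$ for $|Y|\le e^{C\kappa^{1/4}}Z$. On $I_0$, $\E=\eta^{1+o(1)}$ and $\log\E$ has slope at most $\kappa^{0.01}$. Lemma~\ref{lem:local}(b) gives $f',\gamma,r'\lesssim\E$. Comparing $1/f(x)$ with its Gaussian average $U(x)=1+O(\eta^{1+\delta})$ gives $f-1\lesssim\E$ and $r\lesssim\E$. By \eqref{eq:time},
\begin{equation}\label{eq:env}
r_t,\ r_t'\lesssim\E\qquad\text{for }|x|\le3W/2,\quad1-3\kappa^{-1.8}\le t\le3 .
\end{equation}

\emph{Step 1: $G(a)\lesssim\E(a)^2$ for $|a|\le4X$.} Let $\log\chi_1$ be the tangent line of $-2\log\E$ at $a$, minus $(y-a)^2\kappa^{-1.8}$. Then $\chi_1\E^2\le\exp(-(y-a)^2\kappa^{-1.8}/2)$, and $\chi_1$ is $\eta^{-2+o(1)}$ times a weight allowed in Lemma~\ref{lem:rep}. Its shift $s_1$ is $O(\kappa^{0.12})$ on $[-W,W]$. Put $F=\zeta_1G$. Lemma~\ref{lem:rep} and \eqref{eq:env} give
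\begin{equation}\label{eq:heavy}
\sum_pw_p(w_p-1/n)F'(p)\lesssim1,
\end{equation}
and every term is nonnegative.

By \eqref{eq:square}, $F=\theta*g_\tau$, where $\tau=1-2\kappa^{-1.8}$ and $\theta$ is the image of $\chi_1\gamma$ under $y\mapsto y+s_1(y)$. Its total variation is at most $e^{C\kappa^2}$, so Plancherel's theorem gives $\|F^{(j)}\|\le C\kappa^j(\|F\|+1)$ for $j=1,2$.

Apply Lemma~\ref{lem:samp} to the restriction of $\mu$ to $J=[-W,W]$. On $J$ take
\[
\bar r(y)=\E(y)\exp\big(C\kappa^{1/4}+(y-a)^2\kappa^{-1.8}/4\big),
\]
and extend it continuously by constants. It is a valid majorant by \eqref{eq:env} and because it exceeds $e^{\kappa^2}$ for $|y|\ge W/2$. We have $A=C\kappa^{0.12}$ and $\int\bar r\dd|\theta|\lesssim1$. Also $\omega=o(1)$ for $|y|\le W/2$, and $F$ is negligible elsewhere. Hence
\[
\|F\|^2\le C\sum_{p\in J}w_p^3F'(p)^2+e^{C\kappa^{1/4}}.
\]
By Lemma~\ref{lem:local}(a), $\int_JF'^2\dd\mu\le C(\|F'\|^2+\kappa^{-2}\|F''\|^2)$. So the sites with $w_p\le2\delta_2/\kappa$ contribute at most $C\delta_2^2(\|F\|^2+1)$, and we fix $\delta_2$ to absorb this term. The other sites have $w_p\ge2/n$, and by \eqref{eq:heavy} they contribute at most $C\kappa(\sum w_p^2F'(p))^2\lesssim1$. Thus $\|F\|\lesssim1$, and the claim follows from \eqref{eq:nik}.

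\emph{Step 2: the ripple is a single modulated wave.} Let $V_t=\tilde\mu*g_t-c_0$. We choose the constant $c_0$ so that $V_2$ vanishes at an end of $[-4X,4X]$ where $\alpha x$ is largest. By Lemma~\ref{lem:local}(b), $V_t$ and $V_t'$ agree with $r_t$ and $r_t'$ up to $O(\eta^{1+\delta})$ in the window, for $1/2\le t\le3$. Since $f'-\gamma=f'(1-f^{-2})\lesssim\E^2$, Step 1 gives $V_2'\lesssim\E^2$. Therefore, for $|x|\le4X$,
\[
|V_2(x)|\le e^{-\kappa^2-\alpha x+CB},\qquad|V_2(x+iy)|\le Ce^{y^2/4}.
\]
Put $k(x)=\kappa+\alpha x/(2\kappa)$, so that $k^2=\kappa^2+\alpha x+O(B)$. On the rectangle $|x|\le4X$, $0\le y\le2\kappa$, compare $\log|V_2|$ with the harmonic function $-\kappa^2-\alpha x+k(x)y$. The excess is at most $CB$ on the long sides and $C\kappa^2$ on the short sides. Seen from $|x|\le3X$, the short sides have harmonic measure at most $e^{-c\kappa^{0.15}}$. Hence
\[
|V_2(x+iy)|\le e^{-k^2+k|y|+CB}\qquad\text{for }|x|\le3X,\ |y|\le2\kappa .
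\]

Define $V^+(z)=\int_0^\infty V_2(z-i\xi)g(\xi)\dd\xi$. By \eqref{eq:back}, $V_1(z)=V^+(z)+\overline{V^+(\bar z)}$. The two complex bounds on $V_2$ give
\begin{equation}\label{eq:plus}
|V^+(x+iy)|\le e^{-k^2/2-ky+CB}\qquad\text{for }|x|\le3X,\ |y|\le\kappa/10 .
\end{equation}
With $\vartheta(z)=\kappa z+\alpha z^2/(4\kappa)$, we can thus write
\[
V^+=\chi^{-1/2}e^{i\vartheta}\,\Gamma,\qquad\text{where $\Gamma$ is analytic and $|\Gamma|\le e^{CB}$ on this rectangle.}
\]

In the integral defining $H_2V_1$, discard the Gaussian tail beyond distance $X/2$. Then move the contour up by $\kappa/20$ for $V^+$, and down by $\kappa/20$ for its conjugate. By \eqref{eq:plus} only the half residues matter. For $|x|\le2X$ and $|y|\le\kappa/20$ this gives
\begin{equation}\label{eq:hil}
H_2V_1(z)=-iV^+(z)+i\,\overline{V^+(\bar z)}+O(\eta^{1+\delta}e^{k|y|}).
\end{equation}
On the real axis, $V_1\lesssim\E$ and $H_2V_1\lesssim\E$ by \eqref{eq:m} and \eqref{eq:env}. So $\Gamma\lesssim e^{-x^2/(4\ell^2)}$, and $|\Gamma|\le e^{-\kappa^{0.27}}$ for $X/2\le|x|\le2X$.

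Let $M=e^{-\kappa^{0.26}}+\max_{|x|\le2X}|\Gamma|$. By \eqref{eq:two} and Cauchy's estimate, $|\Gamma'|\le CMB/\kappa$ within distance $\kappa/B$ of $[-X,X]$. Applying this near a maximum point of $|\Gamma|$ shows that
\begin{equation}\label{eq:M}
M^2\le C\kappa^{-0.68}\int_{-X}^X|\Gamma|^2+Ce^{-2\kappa^{0.26}}.
\end{equation}

\emph{Step 3: the sign condition.} Decompose $\chi$ as in \eqref{eq:super}. For $|a|\le2X$, Lemma~\ref{lem:rep} gives $\int q_{\chi_a}\le\eta^\delta$. For $|a|,|y|\le W$, \eqref{eq:env} gives $q_{\chi_a}(y)\lesssim e^{-y^2/(2\ell^2)}g_T(y-a)$. Outside this square we use $|q_{\chi_a}|\le C\chi_a$. The regions $\{|y|>X,\,|a|\le2X\}$ and $\{|y|\le X,\,|a|>2X\}$ therefore contribute $O(e^{-c\kappa^{0.28}})$, and
\begin{equation}\label{eq:sign}
\int_{-X}^Xq_\chi\le e^{-\kappa^{0.27}}.
\end{equation}

\emph{Step 4: evaluation.} The weight $\chi$ has curvature $\beta=\alpha^2/(2\kappa^2)+2/\ell^2$ and shift $s=\alpha-\beta x$. Let $|x|\le X$. For complex $|h|\le|\alpha|+2$, Step 2 gives
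\[
V^+(x+h)=\chi(x)^{-1/2}e^{i\vartheta(x)}e^{(ik-s/2)h}\big(\Gamma(x)+O(\kappa^{-0.6}M)\big),
\]
and the same formula holds for $(V^+)'(x+h)/(i\kappa)$. We compute $\mathsf mV'_{1-\beta}$ from \eqref{eq:m}, \eqref{eq:hil} and \eqref{eq:back}. In \eqref{eq:back} the range $|y|>1$ is negligible, since $1/\beta\ge c\kappa^{1.98}$. We obtain
\begin{align*}
r'(x)&=2\kappa\,\chi^{-1/2}\big[\re(ie^{i\vartheta}\Gamma)+O(\kappa^{-0.6}M)\big],\\
(\mathsf m\,r'_{1-\beta})(x+s)&=A_0\,\chi^{-1/2}\big[\re(ie^{i\vartheta+iks}\Gamma)+O(\kappa^{-0.6}M)\big],
\end{align*}
where $A_0=2(1-\frac\kappa{2\pi n})e^{(\beta\kappa^2-\alpha^2)/2}\ge e^{-\kappa^{0.02}}$. The first formula also holds for $v$. The quadratic term of $P$ was chosen so that
\[
ks=\alpha\kappa-2\kappa x/\ell^2+O(\kappa^{-0.6}),
\]
and $e^{i\alpha\kappa}=1$ by hypothesis.

Multiply the two formulas and integrate over $[-X,X]$. The terms containing $e^{\pm2i\vartheta}$ give $O(M^2)$ after an integration by parts. Thus \eqref{eq:sign} becomes
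\[
\int_{-X}^X|\Gamma|^2\cos(2\kappa x/\ell^2)\dd x\le C\kappa^{0.55}M^2 .
\]
The cosine is at least $1-2\psi$, where $\psi=\min\{1,\kappa^2x^2/\ell^4\}$. In the same way,
\[
\int_{-X}^X(1-3\psi)\chi v^2=2\kappa^2\Big[\int_{-X}^X(1-3\psi)|\Gamma|^2+O(\kappa^{0.55}M^2)\Big]\le\kappa^2\Big[C\kappa^{0.55}M^2-\int_{-X}^X|\Gamma|^2\Big].
\]
By \eqref{eq:M}, the right side is at most $e^{-\kappa^{0.25}}$. By hypothesis, the rest of $I_0$ contributes less than this.
\end{proof}

Proposition~\ref{prop:carl} requires $|\alpha|\le\kappa^{0.01}$, so very fast decay has to be excluded separately.

\begin{lemma}[No fast decay]\label{lem:start}
Consider a limit state on $[0,\infty)$ satisfying \eqref{eq:limit}. The bound $|v(x)|\le\exp(-x^{1.001})$ cannot hold for all large $x$.
\end{lemma}
\begin{proof}
Suppose that it does, and normalize $f(+\infty)=1$. In this proof constants may depend on the limit state. The measure $\tilde\mu=\sum w_p\delta_p$ is discrete, because $G\not\equiv0$. It satisfies the first hypothesis of Lemma~\ref{lem:samp} on $J=[0,\infty)$, because $f-1\in L^1(J)$. Let $\alpha$ be large, and let $\mathsf P$ denote quantities bounded by a fixed power of $\alpha$. Put
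\[
S=1+\sup_{y\in\R}e^{\alpha y}\big((f-1)^2+f'^2\big),\qquad F=e^{\alpha x}G,\qquad\bar r=\sqrt S\,e^{-\alpha y/2}.
\]
By the assumed decay, the range $y\ge\mathsf P$ contributes $O(1)$ to each supremum and integral involving $e^{\alpha y}$ below.

By \eqref{eq:square}, $F=\theta*g$, where $\theta$ is $e^{\alpha y+\alpha^2/2}\gamma$ translated by $\alpha$. Hence $\int\bar r\dd|\theta|=\sqrt S\int e^{\alpha y/2}\dd|\gamma|\le\mathsf PS$. By \eqref{eq:limit}, $F'\ge0$ at the atoms, and $\sum w_pF'(p)=-\int f'\dd\theta\le\mathsf PS$. Moreover $\omega$ is small on $[C,\infty)$, and $|F|\le Ce^{\alpha x}$. Lemma~\ref{lem:samp} with $A=\alpha/2$ therefore gives
\[
\|F\|\le\mathsf P\,e^{\alpha^2/8}S+Ce^{C\alpha}.
\]

In the other direction,
\[
\int_0^\infty e^{\alpha y}v^2\dd y-v(0)=\int e^{\alpha y}f'\dd\gamma=-e^{-\alpha^2/2}\int F'(x+\alpha)\dd\tilde\mu(x).
\]
Since $|\hat F(\xi)|\le e^{\mathsf P-\xi^2/2}$, we have $\sup|F'|\le\mathsf P(\|F\|+1)$. Applying \eqref{eq:nik} to $e^{\alpha y/2}f'$, and integrating $f'$ from $+\infty$, gives $S\le\mathsf P(1+\int_0^\infty e^{\alpha y}v^2)$. Altogether $S\le\mathsf P(1+e^{-3\alpha^2/8}S)$, so $S\le\mathsf P$ for large $\alpha$. Letting $\alpha\to\infty$ gives $f=1$ on $(0,\infty)$, hence on $\R$. This contradicts $f(-\infty)=0$.
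\end{proof}

\subsection{The Ripple Persists}
\begin{proposition}[Lower bound]\label{prop:persist}
There are $C_2,\delta_3>0$ such that the following holds whenever $k=D(y)^{1/3}$ satisfies $C_2\le k\le\delta_3n$. Some point within $C_2k$ of $y$ has $v^2\ge e^{-C_2k^2}$, and $[y-k,y+k]$ contains at most $C_2k^2$ sites.
\end{proposition}
\begin{proof}
By symmetry, assume $y\le L/2$. Write $\mathcal A=-\log v^2$.

\emph{Step 1: some point within $C_3k^2$ of $y$ has $\mathcal A\le C_3k^2$.} If this fails for every choice of constants, there is a sequence of counterexamples along which $C_3$, $k$ and $n/k$ tend to infinity. Pass to a limit state on $[0,\infty)$, and let $m_j$ be the minimum of its function $\mathcal A$ over $[2^j,\infty)$. By Lemma~\ref{lem:flat}, $m_j\to\infty$. By Lemma~\ref{lem:start}, $\liminf2^{-1.002j}m_j=0$. Using a record low of this sequence, fix an arbitrarily large $j$ with $m_{j+1}\le3m_j$ and $m_{j+1}\le2^{1.002(j+1)}$.

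Let $\lambda$ be the least multiple of $2\pi$ with $\frac32\lambda2^j>m_{j+1}^{3/2}$. Then $\lambda\le Cm_j^{0.502}$. Put
\[
\Phi_t(x)=\big(\tfrac32\lambda(x-t)_+\big)^{2/3},\qquad y'=y+\Phi_{2^j}(y).
\]
Far along the sequence, $\mathcal A(x_1)<\Phi_{2^j}(x_1)$ at a fixed point $x_1\in[2^{j+1},y]$. Also $\mathcal A\ge m_j/2$ on $[2^j,y']$, by local convergence and Lemma~\ref{lem:flat}. Since we are considering counterexamples, $\mathcal A>\Phi_{2^j}$ on $[y,y']$.

Let $t$ be least such that $\Phi_t\le\mathcal A$ on $[2^j,y']$. Then $t>2^j$, and equality holds at some $x_0\le y$. Put $\kappa^2=\Phi_t(x_0)\ge m_j/2$ and $\alpha=\lambda/\kappa\le C\kappa^{0.004}$. We have $\kappa\le\delta_2n$, and the interval $I_0$ centered at $x_0$ lies in $[t,y']$. Move the origin to $x_0$. The second-order Taylor polynomial of $\Phi_t$ is then $P$, with remainder at most $C\alpha^3|x|^3/\kappa^4\le x^2\kappa^{-2.03}$ on $I_0$. So Proposition~\ref{prop:carl} applies with $\ell=\kappa^{1.01}$. Splitting its right side at $|x|=\kappa^{1.015}$ gives
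\[
\int_{I_0}\chi v^2\le3\kappa^{-0.01}\int_{I_0}\chi v^2+e^{-c\kappa^{0.01}}.
\]
But $\chi v^2=1$ at the origin, so $\int_{I_0}\chi v^2\ge\kappa^{-C}$ by \eqref{eq:nik} applied to $f'$. This is a contradiction if $j$ was chosen large enough.

\emph{Step 2: such a point exists within $Ck$ of $y$.} Let $\ell=2\sqrt{3C_3}\,k$. For $a\in\R$, let $\pi_a$ be the measure $v^2e^{-(x-a)^2/\ell^2}\mathrm dx$ on $|x-y|\le k^3/2$, and let $e^{-\mathcal B(a)}$ be its mass. By Proposition~\ref{prop:decay}, $\mathcal B\ge ck^2$ everywhere. By Step 1 and \eqref{eq:nik}, $\mathcal B\le2C_3k^2$ at some point within $C_3k^2$ of $y$.

Let $\psi$ be even, with $\psi(0)=0$ and $\psi'(x)=\min\{x/(C_4k),1\}$ for $x\ge0$. Let $a$ minimize
\[
\mathcal B(a)^{3/2}+\tfrac32\lambda\,\psi(a-y),
\]
and put $\kappa^2=\mathcal B(a)$. We choose in turn $\lambda\in2\pi\mathbb N$, $C_4$ and the lower bound on $k$ sufficiently large. Then $ck^2\le\kappa^2\le3C_3k^2$ and $|a-y|\le k^3/4$, and the optimality conditions give
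\[
\alpha:=\mathcal B'(a)=-\lambda\psi'(a-y)/\kappa,\qquad\mathcal B''(a)\ge-2/\ell^2 .
\]
These say that $\pi_a$, once normalized, has mean $x_0=a-\alpha\ell^2/2$ and variance at most $\ell^2$. Minimality and \eqref{eq:nik} also give $v^2\le\kappa^Ce^{-\kappa^2+C|x-x_0|/\kappa}$ for $|x-x_0|\le\kappa^2$.

Suppose that $|a-y|\ge C_4k$. Then $\alpha\kappa=\pm\lambda$, and Proposition~\ref{prop:carl} applies with origin $x_0$. On $I_0$ we have $\chi v^2\mathrm dx=(1+o(1))e^{\kappa^2+\alpha^2\ell^2/4}\pi_a$. The conclusion reads $1\le3\kappa^2/\ell^2+o(1)\le3/4+o(1)$, which is false. So $|a-y|<C_4k$. Half of the mass of $\pi_a$ lies within $2\ell$ of $x_0$, which proves the first claim.

\emph{Step 3: counting.} Move the origin to the point just found and normalize $f(0)=1$, so that $|\gamma(0)|\ge e^{-Ck^2}$. By Proposition~\ref{prop:decay} and \eqref{eq:two}, $|f-1|\le1/2$ for $|\re z|\le2k^2$ and $|\im z|\le ck$. Thus $\gamma=f'/f^2$ is analytic and bounded on a slightly smaller rectangle. For $\Lambda=C_5k$, shifting contours in this rectangle gives
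\[
\frac1{2\pi}\int_{-\Lambda}^\Lambda e^{-\xi^2/2}G(i\xi)\dd\xi=\int\frac{\sin\Lambda x}{\pi x}\,g(x)\dd\gamma(x)=\gamma(0)g(0)+O\big(e^{Ck^2-c\Lambda k}\big).
\]
If $C_5$ is large, then $|G(i\xi)|\ge e^{-Ck^2}$ for some $|\xi|\le\Lambda$. By \eqref{eq:exp} and Jensen's formula, $G$ has at most $Ck^2$ zeros in a disc of radius $Ck$ about $i\xi$. We take this disc large enough to contain $[y-k,y+k]$. Every site is a zero of $G$, so the second claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}\label{sec:end}
Fix a large constant $n_0$, and recall that $n^2=N^2\varepsilon$. By Proposition~\ref{prop:cluster}, a cluster has at most $\sqrt{12}\,n$ agents. This gives the first half of (ii). A measure with $K$ atoms has cost at least $1/(24K^2)$ from the uniform law on $[0,1]$. So the lower bound on $\mathcal W_2^2$ in (i) follows from the upper bound on $K$.

Suppose first that $n\le n_0$. Then $K\asymp N\asymp\min\{N,L^{4/3}\}$. The variance bound of Lemma~\ref{lem:apriori} gives $\mathcal W_2^2\le C(\varepsilon+N^{-2})\le CN^{-2}$. This proves (i) in this case.

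Now let $n\ge n_0$. Proposition~\ref{prop:decay} shows that Lemma~\ref{lem:local} applies at every $x$ with $D(x)\ge C$, with
\[
\kappa(x)=\min\{cD(x)^{1/3},4n\}.
\]
If $D(x)\ge Cn^3$, a site at $x$ has mass at most $7/(4n)<2/n$, so it is not a cluster. In the original units this distance is $Cn^3\sqrt\varepsilon=CN^3\varepsilon^2$.

Consider an interval of length $D(x)^{1/3}$ at $x$, where $D(x)\ge C$. By Lemma~\ref{lem:local}(a), it contains at least $c\kappa(x)$ sites per unit length. It also contains at most $C\kappa(x)$ sites per unit length. This follows from Proposition~\ref{prop:persist} if $D(x)^{1/3}\le\delta_3n$, and from the bound of $Cn$ agents per unit length otherwise. We sum over such intervals and use \eqref{eq:edge} near the endpoint. For $C\le R\le L/2$, the number of sites in $[0,R]$ is therefore
\[
\asymp\int_0^R\min\{x^{1/3},n\}\dd x\asymp\min\{R^{4/3},nR\}.
\]
The number of agents there is $n(R+O(1))$, because $|\Delta|\le C$. Taking $R=hL$ and using symmetry proves (iii). Taking $R=L/2$ gives the order of $K$ for large $L$, and \eqref{eq:edge} gives it for bounded $L$.

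A boundary layer of bounded width contains at least $cn$ agents and, by \eqref{eq:edge}, boundedly many sites. For large $n$ it therefore contains a cluster, which completes (ii).

Finally, monotone rearrangement gives $\mathcal W_2^2=\frac1{2L^3}\int_0^L\Delta^2$. By Lemmas~\ref{lem:apriori} and~\ref{lem:local}(a),
\[
\mathcal W_2^2\le\frac C{L^3}\int_0^L\big((1+D)^{-2/3}+n^{-2}\big)\dd x\le C(L^{-8/3}+N^{-2})=C(\varepsilon^{4/3}+N^{-2}).
\]
This completes the proof. \hfill$\square$

\section{Conclusion}
For a uniform target on a segment, all stable equilibria of entropic coverage control have the same number of sites and the same coverage error, up to absolute constants. Avoiding all coincidences requires $\varepsilon=O(N^{-2})$. Coverage remains optimal in order up to $\varepsilon\asymp N^{-3/2}$, because until then the collapse stays near the boundary. Beyond that point, adding agents no longer improves the order of the error. Apart from Proposition~\ref{prop:cluster}, we have not treated nonuniform targets or higher dimensions. In higher dimensions, the main missing ingredient is a counterpart of the repulsion identity.

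\end{document}
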